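# A Short Proof of Causal Effect Identification with Endogenous Exposures and a Light-tailed Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure is endogenous, its causal effect cannot be read off the conditional mean of the outcome. Wang and Miao showed that in an additive structural equation with a light-tailed error, the effect is the limit of a contrast between extreme conditional quantiles. This note proves their identification theorem, under their assumptions, from one chain of inequalities. The proof needs no intermediate proposition, no marginal quantile and no distinction between bounded and unbounded errors, and it gives the uniform version at the same time. We also shorten the proof that their estimator is consistent, and weaken its rate condition by a logarithmic factor.

## 1 Introduction

Confounding, sample selection and measurement error can each make an exposure depend on the error of a structural equation. The usual remedies require further variables, such as instruments (Newey and Powell, 2003) or proxies of the confounder (Miao et al., 2018). Wang and Miao (2024) found that conditions on the error can take their place. Suppose that the error is additive and light-tailed, and that conditioning on the exposure changes its density by a bounded factor. Their main theorem states that the difference between two conditional quantiles of the outcome then tends to the causal effect as the quantile level tends to one.

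This note gives a simpler proof of that theorem. The observation is that a persistent gap between two conditional quantiles of the error would by itself drive those quantiles to infinity, where light-tailedness forbids such a gap. Nothing therefore has to be established beforehand about the limiting behaviour of any quantile.

Section 2 states the theorem and compares the proof with earlier work. Section 3 treats consistency of the associated estimator. The proofs are in the Appendix. The proof of the main theorem is the single paragraph of Section A.1 and uses no outside result.

The source paper has been revised under a slightly different title. Its identification theorem is unchanged, and the rate condition of its consistency theorem has been strengthened. Our comparisons of proofs refer to the appendix of the earlier version. The main text of the revision follows the same route.

## 2 Identification with a Light-Tailed Error

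Let $X$ be an exposure with support $\mathcal X\subset\mathbb R^d$, and let the outcome satisfy

$$Y=f_0(X)+\epsilon, \tag{1}$$

where $f_0$ is unknown and $\epsilon$ may depend on $X$. The target is the causal effect $\theta(x,x_0)=f_0(x)-f_0(x_0)$. Write $S(t)=P(\epsilon>t)$, and let $p_\epsilon$ and $p_{\epsilon\mid X}$ be the marginal and conditional densities of the error. The two assumptions are those of Wang and Miao (2024).

**Assumption 1 (Light-tailedness).** For every $\Delta>0$, $S(t+\Delta)=o\{S(t)\}$ as $t\to\infty$. That is, for every $\eta>0$, $S(t+\Delta)\le\eta S(t)$ for all sufficiently large $t$.

**Assumption 2.** Each $x\in\mathcal X$ has constants $0<c_x<C_x<\infty$ such that $c_x\,p_\epsilon(e)\le p_{\epsilon\mid X}(e\mid x)\le C_x\,p_\epsilon(e)$ for all $e$.

Assumption 1 covers normal errors and all errors that are bounded above. Assumption 2 limits the strength of the endogeneity. We use it only after integrating over $e>t$:

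$$c_xS(t)\le P(\epsilon>t\mid X=x)\le C_xS(t). \tag{2}$$

For $0<\tau<1$, the conditional $(1-\tau)$-quantile of the outcome is

$$q_Y(x;\tau)=\min\{y:\ P(Y>y\mid X=x)\le\tau\}. \tag{3}$$

**Theorem 1 (Wang and Miao).** *Let model (1) and Assumptions 1 and 2 hold. Then, for all $x,x_0\in\mathcal X$,*

$$\theta(x,x_0)=\lim_{\tau\to0}\{q_Y(x;\tau)-q_Y(x_0;\tau)\}.$$

*The convergence is uniform over $x,x_0\in\mathcal A$ for any $\mathcal A\subset\mathcal X$ on which Assumption 2 holds with common constants $c$ and $C$.*

The first assertion is Theorem 1 of Wang and Miao (2024). They use the second, with $\mathcal A=\mathcal X$, for uniform consistency, and justify it by analogy with the first.

Their proof passes through a proposition comparing each conditional quantile of $\epsilon$ with its marginal quantile, and the proposition has two cases. If $\epsilon$ is bounded above, both quantiles converge to the endpoint of the support. Otherwise the marginal quantile diverges, and two separate tail estimates bound the conditional quantile from below and from above. The proposition is then applied at $x$ and at $x_0$.

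That proof is already elementary, and we keep its underlying idea: in a light tail, a fixed shift outweighs any constant factor. The saving is that one tail estimate now does all the work. Comparing the two exposure levels directly removes the proposition and the marginal quantile. It also makes the claim symmetric, so the second estimate is not needed. Finally, the remaining estimate itself shows that any offending quantiles are unbounded, which removes the case distinction and both arguments about the limits of quantiles.

Related ideas appear elsewhere. D'Haultfœuille and Maurel (2013) identify sample selection models by comparing the tails of the outcome across covariate values, assuming that selection becomes independent of the covariates at infinity. Rojo (1992) studies how comparisons of tails relate to comparisons of quantiles. For an unbounded error, Assumption 1 says that $u\mapsto1/S(\log u)$ is rapidly varying. Theorem 1 then reflects the known principle that inverting such functions turns comparability up to constants into asymptotic equivalence (Bingham et al., 1987, Section 2.4; Djurčić et al., 2011). Our proof does not invoke this theory. Gnecco et al. (2021) and Bodik and Thams (2026) also draw causal conclusions from extremes, but they rely on heavy tails.

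## 3 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $v(x)$ be a vector of $p$ basis functions. The basis, $p$ and $\tau$ may depend on $n$. Write $z_+=\max(z,0)$ and let $\rho(z)=z_+-\tau z$ be the check function at level $1-\tau$. The estimator of Wang and Miao (2024) is

$$\hat\theta(x,x_0)=\{v(x)-v(x_0)\}^{\mathrm T}\hat\beta,\qquad \hat\beta\in\arg\min_\beta\sum_{i=1}^n\rho\{Y_i-v(X_i)^{\mathrm T}\beta\}.$$

Let $v^{\mathrm T}\bar\beta$ be a best uniform approximation to $q_Y(\cdot;\tau)$ on $\mathcal X$, with error $\zeta_a$. Suppose that $\Sigma=E\{v(X)v(X)^{\mathrm T}\}$ is positive definite, put $\|\delta\|_\Sigma^2=\delta^{\mathrm T}\Sigma\delta$, and define

$$\kappa_\infty=\sup_{\|\delta\|_\Sigma=1}\ \sup_{x\in\mathcal X}|v(x)^{\mathrm T}\delta|,\qquad \kappa_3=\sup_{\|\delta\|_\Sigma=1}E|v(X)^{\mathrm T}\delta|^3.$$

Note that $1\le\kappa_3\le\kappa_\infty$. In the following conditions, $f(\cdot\mid x)$ is the conditional density of $Y$, and the positive constants $C_L$, $C_f$ and $b$ do not depend on $x$ or $n$.

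**Condition 1.** The density $f(\cdot\mid x)$ is $C_L$-Lipschitz on $\mathbb R$.

**Condition 2.** $f(\cdot\mid x)\le C_f$.

**Condition 3.** $f\{q_Y(x;\tau)\mid x\}\ge b\tau$.

**Condition 4.** $\tau\to0$ and $M_na_n\to0$, where

$$M_n=\max\{\kappa_\infty,\kappa_3/\tau\},\qquad a_n=\sqrt{p/(n\tau)}+\zeta_a/\tau.$$

These are the conditions of the revised source paper, except that it has $p\log n$ where we have $p$.

**Theorem 2.** *Let model (1), Assumptions 1 and 2 and Conditions 1–4 hold. Then $\hat\theta(x,x_0)\to\theta(x,x_0)$ in probability for all $x,x_0\in\mathcal X$. If the constants in Assumption 2 do not depend on $x$, then $\sup_{x,x_0\in\mathcal X}|\hat\theta(x,x_0)-\theta(x,x_0)|\to0$ in probability.*

Like Wang and Miao, we bound the expected loss from below on a small sphere and conclude by convexity, a standard device (see Pollard, 1991). They control the sampling error through a third-moment bound on the variance, Bernstein's inequality, a covering of the sphere and a union bound. We instead make the loss linear for observations below the conditional $(1-2\tau)$-quantile. This can only lower its increments, and the new loss has a Lipschitz constant with mean square at most $3\tau$. The textbook symmetrization and contraction inequalities, used for quantile regression by Belloni and Chernozhukov (2011) among others, then reduce the sampling error to a second moment.

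**Remark 1.** The earlier version of the source paper has, in place of $M_na_n\to0$, the requirements

$$\zeta_a/\tau^2\to0,\qquad \max\{\kappa_\infty,\tau^{-1}\}\sqrt{p\log n/(n\tau)}\to0. \tag{4}$$

Section A.3 shows that these do not suffice for a general basis, which is why we follow the revision. It also shows that if $f(y\mid x)\ge bP(Y>y\mid X=x)$ for all $x$ and all $y\ge q_Y(x;2\tau)$, then Theorem 2 holds with $M_n=\kappa_\infty$ and without Condition 1. Under this hazard bound, it is enough to add $\kappa_\infty\zeta_a/\tau\to0$ to (4).

## 4 Discussion

The proof of Theorem 1 uses only Assumption 1, the tail comparison (2) and the definition of a quantile. The standing assumptions of the source paper that $\epsilon$ is centred and has a continuous, strictly increasing distribution function are not needed.

The proof of Theorem 2 is aimed at consistency and does not reproduce the exponential deviation bound in Lemma 1 of Wang and Miao (2024). Their results on asymptotic normality and the bootstrap in the linear model rest on additional conditions and are not treated here.

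## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* 39, 82–130.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29, 213–224.

Djurčić, D., Nikolić, R. M. and Torgašev, A. (2011). The weak and strong asymptotic equivalence relations and the generalized inverse. *Lithuanian Mathematical Journal* 51, 472–476.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics* 49, 1755–1778.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

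Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rojo, J. (1992). A pure-tail ordering based on the ratio of the quantile functions. *Annals of Statistics* 20, 570–579.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R. and Miao, W. (2024). Causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211. Revised as *Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error*.

# Appendix

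## A Proofs

### A.1 Proof of Theorem 1

Any two points have common constants, so it suffices to prove the uniform assertion. Suppose that it fails. Then there are $\Delta>0$, levels $\tau_k\to0$ and pairs $x_k,x_k'\in\mathcal A$, which we may order so that

$$q_Y(x_k;\tau_k)-f_0(x_k)>t_k+\Delta,\qquad\text{where }t_k=q_Y(x_k';\tau_k)-f_0(x_k').$$

By (1)–(3),

$$cS(t_k)\ \le\ P(\epsilon>t_k\mid X=x_k')\ \le\ \tau_k\ <\ P(\epsilon>t_k+\Delta\mid X=x_k)\ \le\ CS(t_k+\Delta).$$

The left half of this chain gives $S(t_j)\to0$ as $j\to\infty$, and the right half gives $S(t_k+\Delta)>0$ for every $k$. Since $S$ is nonincreasing, every $t_k+\Delta$ is exceeded by some $t_j$, so the sequence $(t_k)$ is unbounded above. But the two ends of the chain give $S(t_k+\Delta)>(c/C)S(t_k)$ for every $k$, contradicting Assumption 1. ∎

### A.2 Proof of Theorem 2

We use two standard inequalities, in which $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of everything else.

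* *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. $W_i$ and a class of integrable functions $h$,
$$E\sup_h\Big|\sum_i\{h(W_i)-Eh(W_i)\}\Big|\le2E\sup_h\Big|\sum_i\sigma_ih(W_i)\Big|.$$
* *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). For a bounded set $T\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$E\sup_{t\in T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\le2E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

After a linear change of basis, $\Sigma$ is the identity. Take any $r=r_n$ with $a_n/r\to0$ and $M_nr\to0$, for instance $r=(a_n/M_n)^{1/2}$. We show that

$$P(\|\hat\beta-\bar\beta\|_\Sigma<r)\to1. \tag{5}$$

On this event, $\hat\theta(x,x_0)$ is within $2\kappa_\infty r+2\zeta_a=o(1)$ of $q_Y(x;\tau)-q_Y(x_0;\tau)$ for all $x,x_0$. Both assertions then follow from Theorem 1.

*The modified loss.* Put $Z=Y-v(X)^{\mathrm T}\bar\beta$ and $D=1\{Y>q_Y(X;2\tau)\}$, so that $E(D\mid X)=2\tau$. For large $n$, $P(Z>0\mid X)\le\tau+C_f\zeta_a\le2\tau$. Hence $v(X)^{\mathrm T}\bar\beta\ge q_Y(X;2\tau)$ by (3), and $D=0$ implies $Z_+=0$. Therefore, for every real $u$,

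$$\rho(Z-u)-\rho(Z)\ \ge\ \ell(u):=\tau u+D\{(Z-u)_+-Z_+\}=\int_0^u(\tau-D\,1\{Z>s\})\,ds. \tag{6}$$

*Its mean.* By Condition 2, the conditional mean of the integrand given $X=x$ is within $C_f\zeta_a$ of

$$G_x(s)=\tau-\min\big[2\tau,\ P\{Y>q_Y(x;\tau)+s\mid X=x\}\big].$$

We have $sG_x(s)\ge0$, and Conditions 1 and 3 give

$$|G_x(s)|=\min\Big[\tau,\ \Big|\int_0^sf\{q_Y(x;\tau)+w\mid x\}\,dw\Big|\Big]\ \ge\ b\tau|s|-\tfrac12C_Ls^2. \tag{7}$$

Here we used that the right side is at most $b^2\tau^2/(2C_L)\le\tau$ for large $n$. Integrating over $s$ and then over $X$ gives, uniformly in $\|\delta\|=r$,

$$E\,\ell\{v(X)^{\mathrm T}\delta\}\ \ge\ \tfrac12b\tau r^2-\tfrac16C_L\kappa_3r^3-C_f\zeta_ar=\tau r^2\{b/2-o(1)\}. \tag{8}$$

*Its sampling error.* By (6), $\ell(0)=0$ and $\ell$ is Lipschitz with constant $L=\max(\tau,D)$, where $E(L^2\mid X)\le3\tau$. Let $\ell_i$ and $L_i$ be the versions for observation $i$, and put $V_i=v(X_i)$. Apply symmetrization, and then contraction conditionally on the data with $\varphi_i(t)=\ell_i(t/L_i)$ and $t_i=L_iV_i^{\mathrm T}\delta$. This gives

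$$E\sup_{\|\delta\|=r}\Big|\frac1n\sum_i\big\{\ell_i(V_i^{\mathrm T}\delta)-E\ell_i(V_i^{\mathrm T}\delta)\big\}\Big|\ \le\ \frac{4r}{n}E\Big\|\sum_i\sigma_iL_iV_i\Big\|\ \le\ 4r\sqrt{\frac{3\tau p}{n}}=o(\tau r^2). \tag{9}$$

The second inequality holds because $E\|\sum_i\sigma_iL_iV_i\|^2=nE(L_1^2\|V_1\|^2)\le3n\tau p$.

By (8), (9) and Markov's inequality, with probability tending to one, $\sum_i\ell_i(V_i^{\mathrm T}\delta)>0$ for all $\|\delta\|=r$. By (6), the quantile regression objective is then larger everywhere on the sphere $\|\beta-\bar\beta\|=r$ than at its centre. The objective is convex, so all its minimizers lie inside the sphere. This proves (5). ∎

### A.3 Proof of Remark 1

*The hazard bound.* Integrating the hazard between $q_Y(x;\tau)$ and $q_Y(x;\tau)+s$ gives $|G_x(s)|\ge\tau(1-e^{-bs})$ for $s\ge0$, and $|G_x(s)|\ge\tau\min(1,e^{b|s|}-1)$ for $s<0$. In both cases,

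$$|G_x(s)|\ge\tau(1-e^{-b|s|})\ge b\tau|s|-\tfrac12b^2\tau s^2.$$

Thus (7) holds with $b^2\tau$ in place of $C_L$. The cubic term in (8) is then at most $b^2\tau\kappa_\infty r^3/6$, which is $o(\tau r^2)$ when $\kappa_\infty r\to0$. The rest of Section A.2 is unchanged.

*Insufficiency of (4).* Let $X$ be uniform on $[-1,1]$, let $\epsilon$ be standard normal and independent of $X$, and take $f_0(x)=x$ and $\tau=n^{-1/10}$. Assumptions 1 and 2 hold, and so do Conditions 1–3 once $\tau\le1/2$. Use the basis

$$v(x)=\big(1,\ \ x+\tau^3x^2,\ \ x^2+\tau^{-3}(1-n^2|x|)_+\big)^{\mathrm T}.$$

Then $\zeta_a\le\tau^3$. The matrix $\Sigma$ converges to the Gram matrix of $(1,x,x^2)$, so $\kappa_\infty=O(\tau^{-3})$. Hence (4) holds.

With probability at least $1-1/n$, no $X_i$ lies in $(-n^{-2},n^{-2})$. On this event the fit is a reparametrized quantile regression on $(1,x,x^2)$. If $\hat\gamma_1$ and $\hat\gamma_2$ are the coefficients of $x$ and $x^2$ in that regression, then $\hat\beta_2=\hat\gamma_1$ and $\hat\beta_3=\hat\gamma_2-\tau^3\hat\gamma_1$.

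For the quadratic basis, $\zeta_a=0$, $a_n=\sqrt3\,\tau^{9/2}$ and $M_n=O(\tau^{-1})$. So (5) applies with $r=\tau^4$, and gives $\hat\gamma_1=1+O_P(\tau^4)$ and $\hat\gamma_2=O_P(\tau^4)$. Consequently

$$\hat\theta(0,1)=\tau^{-3}\hat\beta_3-\hat\gamma_1-\hat\gamma_2\to-2$$

in probability, whereas $\theta(0,1)=-1$. ∎
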